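# Minimax Quasi-Random Sampling from Copulas via Reordered Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expectation under an unknown $d$-dimensional copula can be estimated by training a generative adversarial network (GAN) on $N$ observations and feeding it $n$ points of a $k$-dimensional space-filling design. Wang, Huang, Zhou and Liu bounded the error of this method by roughly $N^{-3/(8(d+2))}+(\log n)^k/n$ when $k\le d$. We determine the optimal rate. Suppose that the integrand has smoothness $s>d/2$ and that the copula dominates a multiple of the independence copula. We construct one generator whose root mean squared error under digitally shifted Sobol' points is $O(N^{-1/2}+n^{-1/2-s/d})$ for every $n=2^m$. The copula need not be smooth, the latent dimension is arbitrary, and there is no logarithmic factor. No estimator has a better rate, and a difference of two such estimators attains it for every copula. The main step is a combinatorial theorem on ordering the outputs of the generator.

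## 1. Introduction

A copula describes the dependence in a random vector separately from its margins. Many quantities in risk management are therefore integrals $\mu=\int\Psi\,dC$ against a copula $C$. Quasi-random samples can reduce the cost of computing such integrals, but the classical transformations that produce them are tractable only for special families (Cambou, Hofert and Lemieux, 2017).

Hofert, Prasad and Zhu (2021) proposed to learn the transformation with a neural network. Wang et al. (2024) used a GAN and analyzed the resulting estimator $\hat\mu_n^{\rm Q}$. For integrands with $d$ derivatives and randomized low-discrepancy points, their Theorems 2 and 3 state that

$$
E|\hat\mu_n^{\rm Q}-\mu|=O\Big(a_N+b_N+\frac{(\log n)^k}{n}\Big),\qquad
\operatorname{var}(\hat\mu_n^{\rm Q})=O\Big(a_N^2+b_N^2+\frac{(\log n)^{k-1}}{n^3}\Big).\tag{1.1}
$$

Here the training error $a_N+b_N$ is at least $N^{-3/(8(d+2))}(\log N)^{-1/4}$.

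Later work has treated other generators. Liu (2024), Zeng and Chen (2026) and Chen and Yu (2026) obtain the error $n^{-1+\varepsilon}$ for normalizing flows, flow matching and diffusion models, under derivative conditions on the learned map. For an arbitrary target, Aistleitner, Bilyk and Nikolov (2018) give points of discrepancy $(\log n)^{d-1/2}/n$, which is close to optimal (Ullrich, 2026). Faster rates are known for the uniform distribution (Dick, 2011; Chopin and Gerber, 2022) and for rules with unequal weights (e.g., Bandoni, Robert and Stoehr, 2026). Dai and Feng (2019) construct deterministic equal-weight rules of high degree for doubling weights, separately for each size. A generator faces a stricter task: one map, applied to a standard design with equal weights, has to serve all sample sizes.

We show that this restriction costs nothing in rate when the copula is bounded below and $n$ is a power of two. The GAN loss depends on a generator only through its output distribution, so it leaves open which latent point is sent to which output. We use this freedom after training, with the following results.

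(a) The error is $O(N^{-1/2}+n^{-1/2-s/d})$. At the smoothness $s=d$ assumed in (1.1), the two bounds become $O(N^{-1/2}+n^{-3/2})$ and $O(N^{-1}+n^{-3})$.

(b) The constants do not depend on $k$ or on the trained network. The copula may have a rough or unbounded density and a singular part.

(c) The rate is minimax optimal among all estimators.

(d) The randomization of the design matters. When $k<d$, the variance bound in (1.1) cannot hold uniformly in $N$ under nested scrambling.

Several ingredients are borrowed. The rate $N^{-1/2}$ for smooth adversarial losses is known for direct samples (Liang, 2021). Generators that store a discrete measure along one latent coordinate appear in Huang et al. (2022), and Kunkel and Trabs (2024) compare the logistic loss with an integral probability metric. Repeated halving is standard in discrepancy theory and gives errors near $1/n$ in Dwivedi and Mackey (2021) and Bansal and Jiang (2025). We also use Hilbert-curve stratification (He and Owen, 2016), a weak form of Bansal's (2019) randomized version of Beck and Fiala (1981), and the idea of canceling a residual with differences of nearby numbers (Karmarkar and Karp, 1982). The new step is Theorem 2, which maintains a supply of such differences at every scale through all the halvings, with no logarithmic loss.

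Section 2 fixes notation. Section 3 gives the method and its error analysis, and Section 4 concludes. The proofs follow in the supplementary materials.

## 2. Preliminaries

### 2.1 Copulas and Smooth Integrands

Let $X_1,\dots,X_N$ be independent copies of a random vector in $\mathbb R^d$, $d\ge2$, with continuous margins and copula $C$. We regard $C$ as a probability measure on $[0,1]^d$. Write $\lambda$ for the uniform measure and $Q(f)=\int f\,dQ$, so the target is $\mu=C(\Psi)$.

The margins are unknown. Let $R_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\dots,X_{Nj}$, and let $C_N$ be the empirical measure of the pseudo-observations $(R_{i1},\dots,R_{id})/(N+1)$.

Fix a real $s>d/2$ and put $r=\lceil s\rceil-1\ge1$. The Hölder ball $\mathcal H^s$ consists of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,r$ are bounded by 1 and whose derivatives of order $r$ are $(s-r)$-Hölder with constant 1. Set

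$$\Delta(Q,Q')=\sup_{\Psi\in\mathcal H^s}|Q(\Psi)-Q'(\Psi)|.$$

The Euclidean norm is $\|\cdot\|$. From here on, constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $s$.

### 2.2 Boxes and Space-Filling Designs

The *box of order* 0 is $[0,1]^d$. Bisecting each box of order $q$ in coordinate $1+(q\bmod d)$ gives the boxes of order $q+1$, with the cut assigned to the upper half. We number the boxes of order $q$ from 1 to $2^q$, so that box $u$ has halves $2u-1$ and $2u$. Their side lengths lie in $[h_q/2,2h_q]$, where $h_q=2^{-q/d}$.

Throughout, $\rho\in\{1/2,1/4,\dots\}$. An *aligned block* is a set of integers $\{b2^m,\dots,(b+1)2^m-1\}$ with integers $b,m\ge0$.

**Definition 1.** Let $\rho2^M\ge1$. A list $\mathbf x=(x_0,\dots,x_{2^M-1})$ in $[0,1]^d$ is *$\rho$-dense* if every box of volume $(\rho2^M)^{-1}$ contains one of its points. Its empirical measure is $Q_{\mathbf x}$.

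Repetitions are allowed, and different entries of a list count as different points.

**Definition 2.** Random points $v_1,\dots,v_n\in(0,1)^k$ form a *shifted design* if their first coordinates are, in some order, $(i+\eta)/n$ for $i=0,\dots,n-1$, where $\eta$ is uniform on $(0,1)$.

Every aligned block of a digitally shifted Sobol' sequence, indexed from 0, is a shifted design. The same holds for a digitally shifted Halton sequence with first base 2. A Latin hypercube design, whether or not it is based on an orthogonal array, is a shifted design if its first column uses one common jitter.

### 2.3 Generator and Discriminator Networks

Let $\nu=N(0,I_k)$, let $\Phi$ be the standard normal distribution function, and let $\sigma(t)=\log(1+e^t)$ be the Softplus activation. The function $\varphi(t)=\sigma(t+1)-\sigma(t)$ increases from 0 to 1.

Let $M$ be the least integer with $\rho2^M\ge N^{d/2}$. For $0\le j<2^M$, let $j^*$ be obtained by reversing the $M$ binary digits of $j$. A list $\mathbf x$ defines the generator

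$$
G_{\mathbf x}(z)=x_0+\sum_{j=1}^{2^M-1}\big(x_{j^*}-x_{(j-1)^*}\big)\,\varphi\Big(2^MN\big\{z_1-\Phi^{-1}(j2^{-M})\big\}\Big),\qquad z\in\mathbb R^k.\tag{2.1}
$$

This is a Softplus network with one hidden layer. Its values are convex combinations of the $x_j$, so they lie in $[0,1]^d$.

Put $\tau=N^{-1/2}$. Let $\mathcal F$ be any class of continuous functions within Hausdorff distance $\tau$ of $\mathcal H^s$ in the supremum norm. By total boundedness and universal approximation, $\mathcal F$ may be a finite set of Softplus networks. The discriminators are $D_f=1/(1+e^{-\tau f})$, and the loss is

$$
V(G)=\sup_{f\in\mathcal F}\Big[C_N(\log D_f)+E_{z\sim\nu}\log\{1-D_f(G(z))\}\Big].\tag{2.2}
$$

## 3. Methodology

### 3.1 Quasi-Random Sampling with a Reordered Generator

We follow the two-stage scheme of Wang et al. (2024), using the networks above and one additional training step.

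**Algorithm 1 (training).**

1. Choose a $\rho$-dense list $\hat{\mathbf x}$ of length $2^M$ that minimizes $V(G_{\mathbf x})$ over all such lists, up to an error $1/N$.
2. Permute $\hat{\mathbf x}$ by the random permutation of Theorem 2 below.
3. Return the network $\hat G$ defined by the permuted list.

**Algorithm 2 (sampling).**

1. Draw a design $v_1,\dots,v_n$ independently of the data and of Algorithm 1.
2. Put $u_i^{\rm Q}=\hat G(\Phi^{-1}(v_i))$, with $\Phi^{-1}$ applied coordinatewise.
3. Return $\hat\mu_n^{\rm Q}=n^{-1}\sum_{i=1}^n\Psi(u_i^{\rm Q})$.

Algorithm 1 uses neither $n$ nor $\Psi$. By (S.2) below, the permutation changes the loss by $O(1/N)$, so $\hat G$ is still an approximate minimizer.

### 3.2 Error Analysis

We make two assumptions.

- **(B.1)** $C(B)\ge\rho\lambda(B)$ for every Borel set $B$.
- **(B.2)** $\Psi\in\mathcal H^s$.

Condition (B.1) holds, for some $\rho$, for Frank copulas with positive parameter, for bivariate Marshall–Olkin copulas with both parameters below 1, and for any mixture that gives positive weight to independence. Assumption (A.2) of Wang et al. (2024) makes the copula density dominate a multiple of the density of every generator in their class. It therefore implies (B.1) as soon as one of those densities is bounded away from zero.

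With $s=d$, condition (B.2) corresponds to condition (a) of their Theorem 2, with the derivative bounds normalized. We do not need their boundedness condition on the derivatives of the latent quantile function, which fails for $\Phi^{-1}$.

We first bound the training error.

**Theorem 1.** *Under* (B.1),

$$E\,\Delta(Q_{\hat{\mathbf x}},C)^2\lesssim N^{-1}\qquad\text{and}\qquad E\,\Delta(\hat G_\#\nu,C)^2\lesssim N^{-1}.$$

We use $\Delta$ because total variation is unsuitable here: a smooth generator driven by fewer than $d$ coordinates has a singular law. The next theorem controls the sampling error.

**Theorem 2.** *Every $\rho$-dense list $\mathbf x$ of any length $2^M$ has a random permutation $\pi$ with the following property. For every $\Psi\in\mathcal H^s$ and every aligned block $B\subset\{0,\dots,2^M-1\}$, of size $n$,*

$$
E\Big\{\frac1n\sum_{i\in B}\Psi(x_{\pi(i)})-Q_{\mathbf x}(\Psi)\Big\}^2\lesssim\frac1n\Big\{(\rho n)^{-2s/d}+(\rho2^M)^{-2/d}\Big\}.
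$$

The digit reversal in (2.1) makes a shifted design read an aligned block of the list. This leads to the main result.

**Theorem 3.** *Assume* (B.1) *and* (B.2), *and let $N\ge1$ and $k\ge1$.*

1. *For every $n=2^m$ and every shifted design of size $n$,*
$$E(\hat\mu_n^{\rm Q}-\mu)^2\lesssim N^{-1}+\rho^{-2s/d}\,n^{-1-2s/d}.$$
2. *For every $n\ge1$ and the first $n$ points of a digitally shifted Sobol' or Halton sequence,*
$$E(\hat\mu_n^{\rm Q}-\mu)^2\lesssim N^{-1}+\rho^{-2s/d}\,n^{-2}.$$

For $s=d$, part 1 gives

$$E|\hat\mu_n^{\rm Q}-\mu|\lesssim N^{-1/2}+\rho^{-1}n^{-3/2},\qquad \operatorname{var}(\hat\mu_n^{\rm Q})\lesssim N^{-1}+\rho^{-2}n^{-3}.$$

For fixed $\rho$, about $N^{1/3}$ evaluations of $\Psi$ thus reach the accuracy that the data permit. The slower rate in part 2 reflects the fact that an equal-weight sequence cannot beat $1/n$ at all sample sizes (Owen, 2016).

A control variate removes (B.1). Run both algorithms twice with $\rho=1/2$, replacing $C_N$ in (2.2) first by $(C_N+\lambda)/2$ and then by $\lambda$. Call the outputs $\hat\mu_n'$ and $\hat\mu_n''$.

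**Corollary 1.** *For every copula, every $\Psi\in\mathcal H^s$ and shifted designs of size $n=2^m$,*

$$E(2\hat\mu_n'-\hat\mu_n''-\mu)^2\lesssim N^{-1}+n^{-1-2s/d}.$$

Finally, we give lower bounds.

**Theorem 4.**

1. *Let $\tilde\mu$ be any estimator that uses the $N$ observations and at most $n\ge1$ values of $\Psi$, at points that may be random and adaptive. Then*
$$\sup_{C\ge\lambda/2}\ \sup_{\Psi\in\mathcal H^s}E(\tilde\mu-\mu)^2\gtrsim N^{-1}+n^{-1-2s/d}.$$
2. *There are a copula and two functions in $\mathcal H^s$ such that every equal-weight rule with $n=2^m$ points has error $\gtrsim1/n$ for one of the two.*
3. *Let $\hat G_N:\mathbb R^k\to[0,1]^d$ be any random generators whose output laws converge to $\lambda$ in expected 1-Wasserstein distance. In Algorithm 2, use a Latin hypercube design with independent jitters, or $n=2^m$ Sobol' points with nested uniform scrambling. Then, for the coordinate functions $\Psi_j(u)=u_j$ and each fixed $n$,*
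$$\liminf_{N\to\infty}\ \max_{j\le d}\ \operatorname{var}\{\hat\mu_n^{\rm Q}(\Psi_j)\}\gtrsim n^{-1-2k/d}.$$

Part 1 combines the classical arguments of Le Cam and Bakhvalov (1959). It shows that the rates in Theorem 3(1) and Corollary 1 are exact. Part 2 shows that (B.1) cannot simply be dropped from Theorem 3(1). Part 3 explains the common shift: with these other randomizations and $k<d$, no consistent generator satisfies the variance bound in (1.1) with a constant independent of $N$.

## 4. Concluding Remarks

For copulas bounded below, one adversarially trained generator and a standard design attain the minimax error $N^{-1/2}+n^{-1/2-s/d}$ at all powers of two.

The result concerns Algorithm 1, not an arbitrary network fitted by stochastic gradient descent. The width is of order $N^{d/2}/\rho$, the latent expectation in (2.2) is exact, and the constants grow quickly with $d$. We make no claim about practical efficiency.

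Two questions remain. One is whether much smaller networks attain the same rate. The other is the optimal equal-weight rate for densities that vanish at the boundary, such as those of Clayton and Gumbel copulas, which are covered here only by Corollary 1.

## Supplementary Materials

### S1. Proof of Theorem 1

Let $G^0_{\mathbf x}$ be (2.1) with $\varphi$ replaced by $1_{[0,\infty)}$. Then $G^0_{\mathbf x}(z)=x_{j^*}$ with $j=\lfloor2^M\Phi(z_1)\rfloor$, so its output law is $Q_{\mathbf x}$.

The function $\varphi-1_{[0,\infty)}$ is integrable and the normal density is bounded. Each summand in (2.1) therefore changes by $O(2^{-M}/N)$ in $L_1(\nu)$. Both maps take values in the cube, so uniformly in $\mathbf x$,

$$E_\nu\|G_{\mathbf x}-G^0_{\mathbf x}\|^2\lesssim E_\nu\|G_{\mathbf x}-G^0_{\mathbf x}\|\lesssim N^{-1}.\tag{S.1}$$

For $f\in\mathcal F$ we have $|f|\le2$, and hence

$$\log D_f=-\log2+\tau f/2+O(\tau^2),\qquad\log(1-D_f)=-\log2-\tau f/2+O(\tau^2).$$

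The choice of $\mathcal F$, the symmetry of $\mathcal H^s$ and (S.1) give

$$V(G_{\mathbf x})=-\log4+\tfrac\tau2\Delta(C_N,Q_{\mathbf x})+O(\tau^2).\tag{S.2}$$

Consequently, for every $\rho$-dense list $\mathbf x$,

$$\Delta(Q_{\hat{\mathbf x}},C)\le2\Delta(C_N,C)+\Delta(Q_{\mathbf x},C)+O(\tau).\tag{S.3}$$

We use the following standard fact. If $s>d/2$ and $Q_L$ is the empirical measure of $L$ independent draws from any law $Q$ on the cube, then

$$E\,\Delta(Q_L,Q)^2\lesssim L^{-1}.\tag{S.4}$$

This follows from the entropy bound $O(\varepsilon^{-d/s})$ for $\mathcal H^s$ and the uniform-entropy maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.14.1).

Let $U_{ij}$ be $X_{ij}$ transformed by its true margin. Given $R_{ij}$, it is a uniform order statistic with mean $R_{ij}/(N+1)$ and variance at most $1/(4N)$. Functions in $\mathcal H^s$ are $\sqrt d$-Lipschitz, so (S.4) gives $E\Delta(C_N,C)^2\lesssim N^{-1}$.

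By (B.1), $C=\rho\lambda+(1-\rho)Q$ for a probability measure $Q$. Form $\mathbf x$ from the centers of the $\rho2^M$ boxes in Definition 1 and $(1-\rho)2^M\ge N$ draws from $Q$. This list is $\rho$-dense, and the boxes have diameter $\lesssim\tau$. By (S.4), some realization has $\Delta(Q_{\mathbf x},C)\lesssim\tau$. Now (S.3) gives the first claim, and (S.1) gives the second. ∎

### S2. Two Lemmas

The first lemma is a weak form of the rounding theorem of Bansal (2019). We include a short proof.

**Lemma 1.** *Let $B$ be a matrix with $p$ columns, each of $\ell_1$-norm at most $\kappa$, and let $y\in[-1,1]^p$. There is a random $\epsilon\in\{-1,1\}^p$ such that $E\epsilon=y$, $\|B(\epsilon-y)\|_\infty\le4\kappa$ always, and*

$$E\langle a,\epsilon-y\rangle^2\le2p\|a\|_\infty^2\qquad\text{for all }a\in\mathbb R^p.$$

*Proof.* We run a martingale in $[-1,1]^p$ starting from $y$. At position $\xi$, let $F=\{i:|\xi_i|<1\}$, and stop if $F$ is empty. Call a row *heavy* if its entries in $F$ have $\ell_1$-norm greater than $2\kappa$. At most $|F|/2$ rows are heavy. The vectors supported on $F$ and annihilated by all heavy rows therefore form a space of dimension $D\ge|F|/2$.

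Let $b_1,\dots,b_D$ be an orthonormal basis of this space. Let $\alpha_i,\beta_i>0$ be maximal such that $\xi+\alpha_ib_i$ and $\xi-\beta_ib_i$ lie in the cube. Choose $i$ with probability $\theta/(\alpha_i\beta_i)$, where $\theta$ normalizes. Take the step $\zeta=\alpha_ib_i$ with probability $\beta_i/(\alpha_i+\beta_i)$, and $\zeta=-\beta_ib_i$ otherwise.

Conditionally on the past, $E\zeta=0$ and $E\zeta\zeta^\top=\theta\sum_ib_ib_i^\top$. Hence

$$E\langle a,\zeta\rangle^2\le\theta|F|\,\|a\|_\infty^2\le2\|a\|_\infty^2E\|\zeta\|^2.$$

Each step shrinks $F$, so the walk reaches a vertex $\epsilon$ within $p$ steps. The increments are orthogonal and $\sum E\|\zeta\|^2=p-\|y\|^2$, which gives the variance bound. The value of a row is constant while the row is heavy. Afterward it changes by at most $4\kappa$ in total, because each remaining coordinate moves by at most 2. ∎

A *dipole* is a signed measure $\delta_x-\delta_{x'}$. Its *first point* is $x$ and its *length* is $\|x-x'\|$.

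Let $g=d\lceil\log_2(4d)\rceil$. The boxes of order $q+g$ divide a box $I$ of order $q$ into a grid with at least $4d$ cells along each side. A *kit made in $I$* consists of $d$ dipoles $\delta_{x_i}-\delta_{x_i'}$ on $2d$ different points. Each $x_i'$ lies in the lowest corner cell, and $x_i$ lies in the cell at the other end of the $i$th edge from that corner.

The matrix with rows $x_i-x_i'$ equals $(I_d+H)\Lambda$. Here $\Lambda$ is the diagonal matrix of side lengths of $I$, and the entries of $H$ are at most $1/(2d)$ in absolute value. Therefore

$$\|x_i-x_i'\|\le2\sqrt d\,h_q,\qquad\sum_{i=1}^d\langle\xi,x_i-x_i'\rangle^2\ge\frac{h_q^2}{16}\|\xi\|^2\quad(\xi\in\mathbb R^d).\tag{S.5}$$

Let $\mathcal P$ be the space of polynomials of degree at most $r$, modulo constants. For a box $J$ of order $j$, let $J^*$ be the convex set of points of $[0,1]^d$ within distance $h_j$ of $J$. Put $\|P\|_J=\sup_{J^*}\|\nabla P\|$, and use the same symbol for the dual norm on $\mathcal P^*$. A dipole in $J^*$ has dual norm at most its length.

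With $x_J$ the center of $J$, define $P_{J,\alpha}(x)=h_j\{(x-x_J)/h_j\}^\alpha$ for $1\le|\alpha|\le r$. Rescaling and the equivalence of norms on $\mathcal P$ give

$$\|P_{J,\alpha}\|_J\lesssim1,\qquad\|\psi\|_J\lesssim\max_\alpha|\psi(P_{J,\alpha})|\quad(\psi\in\mathcal P^*),\tag{S.6}$$

$$\|P\|_J^2\lesssim\frac1{\lambda(J)}\int_J\|\nabla P\|^2d\lambda,\qquad\sup_J\|\nabla^2P\|\lesssim\frac{\|P\|_J}{h_j}.\tag{S.7}$$

**Lemma 2.** *There are constants $w_0$ and $c_1$, depending only on $d$ and $s$, with the following property. Let $w\ge w_0$ and let $J$ be a box of order $j$. Suppose each sub-box of order $j+w$ contains one kit, made in a box of order $q^*\ge j+w$. Put $\omega=h_{q^*}$, and let $\mathcal E_J$ be the set of the $d2^w$ dipoles of these kits. Then there is a linear map $W_J:\mathcal P^*\to\mathbb R^{\mathcal E_J}$ such that*

$$\sum_{e\in\mathcal E_J}(W_J\psi)_e\,e(P)=\psi(P)\quad(P\in\mathcal P),\qquad\|W_J\psi\|_\infty\le\frac{c_1\|\psi\|_J}{2^w\omega}.$$

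*Proof.* Let $z$ lie in a sub-box with kit $T$. By the mean value theorem and (S.7), each $e=\delta_x-\delta_{x'}$ in $T$ satisfies

$$|e(P)-\langle\nabla P(z),x-x'\rangle|\lesssim\omega2^{-w/d}\|P\|_J.$$

Then (S.5) yields

$$\omega^2\|\nabla P(z)\|^2\lesssim\sum_{e\in T}e(P)^2+\omega^22^{-2w/d}\|P\|_J^2.$$

Average over $z\in J$ and apply (S.7). For $w_0$ large enough the last term can be absorbed, and we obtain

$$\sum_{e\in\mathcal E_J}e(P)^2\gtrsim2^w\omega^2\|P\|_J^2.$$

Thus $\sum_ee(P)e(P')$ is an inner product on $\mathcal P$. Let $P_\psi$ represent $\psi$ in this inner product, and set $(W_J\psi)_e=e(P_\psi)$. The identity holds by definition. The bound follows from $2^w\omega^2\|P_\psi\|_J^2\lesssim\psi(P_\psi)\le\|\psi\|_J\|P_\psi\|_J$ and $|e(P_\psi)|\lesssim\omega\|P_\psi\|_J$. ∎

### S3. Proof of Theorem 2

We halve the list recursively and order the leaves of the resulting binary tree from left to right. The aligned blocks are then the nodes of the tree. It suffices to split each node $S$ of size $2^m$ into halves $S^+$ and $S^-$ so that, conditionally on the earlier splits,

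$$E\Big\{\sum_{S^+}\Psi-\sum_{S^-}\Psi\Big\}^2\lesssim2^m\big\{(\rho2^m)^{-2s/d}+(\rho2^M)^{-2/d}\big\}.\tag{S.8}$$

Indeed, the averages over $S^\pm$ and over $S$ differ by $\pm2^{-m}$ times the signed sum in (S.8). Minkowski's inequality along the path from the root then gives the theorem, because both resulting series are geometric.

The idea is to keep some kits intact through many halvings. By the time such a kit is split, its dipoles are much shorter than the typical spacing in the node, so they can cancel very small residuals. Older kits are made sparser, which lets all ages coexist.

Put $A=\max(g,\lceil s\rceil)$ and $c_2=8\sqrt{d+3}$. We need an integer $w\ge w_0$ with $2^{w/d}\ge c_2$, and a power of two $K\ge2$. They are fixed in Steps 3 and 4, in terms of $d$ and $s$ only. *No implied constant in Steps 1–4 depends on $w$ or $K$.*

The *level* of a node of size $2^m$ is the integer $q$ with

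$$2^q=\frac{\rho2^m}{2^{g+1}K}.$$

Let $q_0$ be the level of the root. At levels $q\le w$, pair the points arbitrarily and split each pair by an independent fair coin. This gives (S.8), since $\rho2^m$ is then bounded in terms of $d$ and $s$. It remains to treat $w<q\le q_0$.

**Step 1: the invariants.** By Definition 1, every box of order $q_0+g$ contains at least $2K$ points. Call $K$ of them *reserve* points and the others *ordinary*. The total number of ordinary points is a multiple of $2^{q_0}$.

The Hilbert curve enumerates the dyadic cubes of side $2^{-j}$ so that any $t$ consecutive cubes have a union of diameter at most $2\sqrt{d+3}\,t^{1/d}2^{-j}$ (see He and Owen, 2016). Take $j=\lfloor q_0/d\rfloor$ and sort the ordinary points by their cubes. Every cube contains an ordinary point, so

$$\text{any }2^{q_0-q+1}\text{ consecutive ordinary points have diameter at most }c_2h_q.\tag{S.9}$$

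Kits will be formed from reserve points. A kit of *type* $(q^*,\ell)$, with $\ell\ge1$, is made at level $q^*$ in a box of order $q^*$. Its *due level* is $q'=q^*-A\ell$.

Every node of level $q\ge w$ will have the following properties.

- **(I1)** It contains exactly one point from each aligned block of length $2^{q_0-q}$ of the sorted ordinary points.
- **(I2)** It contains exactly $K$ reserve points in each box of order $q+g$.
- **(I3)** It carries a family of disjoint kits. For each type with $q<q^*\le q_0$ and $w+\ell\le q'\le q$, every box of order $q'-\ell$ contains exactly $2^{q-q'}$ kits of that type. There are no other kits.

The root has these properties, with no kits.

**Step 2: the admissible splits.** Consider a node of level $q>w$. For each box of order $q$, write its number as $2^{\ell-1}$ times an odd integer. If $q-A\ell\ge w+\ell$, make a kit of type $(q,\ell)$ in that box, from reserve points that belong to no kit.

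For each such $\ell$, every box of order $q-\ell$ receives exactly one kit of type $(q,\ell)$. Every box of order $q-A\ell-\ell$ therefore receives $2^{A\ell}$, so the count in (I3) now also holds for $q^*=q$.

Step 4 will show the following.

$$\text{Each box of order }q\text{ has at most }K/(4d)\text{ kits, counting those to be made.}\tag{S.10}$$

Kits then occupy at most half of the reserve points in any box of order $q+g$, so the new kits can indeed be made.

Call a kit *ripe* if its due level is $q$, and put

$$L=\min\{q-w,\lfloor(q_0-q)/A\rfloor\}.$$

By (I3), the ripe kits have types $(q+A\ell,\ell)$ with $1\le\ell\le L$. For each such $\ell$ there is exactly one in every box of order $q-\ell$. Let $\mathcal E_\ell$ be the set of their dipoles. Since $A\ge g$, each ripe kit lies in a single box of order $q+g$.

We group all other points into a family $\mathcal E_0$ of signed measures of three kinds.

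(a) The two ordinary points of the node in each aligned block of length $2^{q_0-q+1}$ form a dipole.

(b) Give each point $x$ of an unripe kit its own partner $\tilde x$. The partner is a reserve point that lies in no kit and in the same box of order $q+g$ as $x$. There are enough partners by (S.10). Pair the unripe kits of each type within each box of order $q'-\ell$, which is possible because $2^{q-q'}$ is even. A pair $(T,T')$ gives the element
$$\sum_{x\in T}(\delta_x-\delta_{\tilde x})+\sum_{x\in T'}(\delta_{\tilde x}-\delta_x),$$
where the sums run over the points of the kits.

(c) An even number of reserve points remain in each box of order $q+g$. Pair them into dipoles within that box.

Every point of the node occurs in exactly one element of $\mathcal E_0\cup\dots\cup\mathcal E_L$. Any choice of signs $\epsilon_e$ therefore defines two halves by

$$\sum_e\epsilon_e\,e=\sum_{x\in S^+}\delta_x-\sum_{x\in S^-}\delta_x.$$

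The ripe kits are now dissolved, and their points become available again.

For every choice of signs, both halves satisfy (I1)–(I3) at level $q-1$. Property (I1) follows from (a). Every dipole of reserve points lies in one box of order $q+g$, so each half receives $K/2$ reserve points from that box, which gives (I2). By (b), paired kits pass intact to opposite halves, which gives (I3).

Put $\omega_\ell=h_{q+A\ell}$. By construction and (S.9), every $e\in\mathcal E_\ell$, $0\le\ell\le L$, is a sum of at most $4d$ dipoles of length at most $c_2\omega_\ell$.

**Step 3: the signs.** For $1\le\ell\le L$, let $\mathcal J_\ell$ be the set of boxes of order $q-\ell-w$. Lemma 2 applies to each $J\in\mathcal J_\ell$, with $\omega=\omega_\ell$ and with $\mathcal E_J$ the dipoles of $\mathcal E_\ell$ in $J$.

For $0\le\ell<L$, $e\in\mathcal E_\ell$ and $J\in\mathcal J_{\ell+1}$, let $e^J$ be the sum of those dipoles of $e$ whose first point lies in $J$. Then $e=\sum_Je^J$, and $e^J$ is supported in $J^*$ because $2^{w/d}\ge c_2$.

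Set $y_e=0$ on $\mathcal E_0$. For $\ell=0,\dots,L$ in turn, round $(y_e)_{e\in\mathcal E_\ell}$ to signs by Lemma 1, using a matrix with the following rows.

- **(R1)** If $\ell<L$, there is a row for each $J\in\mathcal J_{\ell+1}$ and $1\le|\alpha|\le r$, with entries $e^J(P_{J,\alpha})/\omega_\ell$.
- **(R2)** If $\ell=0$, there is a row for each box $I$ of each order $p<q$. Its entry is $2^{-(q-p)/2}\{\chi_I(T)-\chi_I(T')\}$ at an element of kind (b), and zero elsewhere. Here $\chi_I(T)=1$ if $T$ lies in $I$ and has due level at most $p$, and $\chi_I(T)=0$ otherwise.

By (S.6), the rows (R1) contribute $O(1)$ to the $\ell_1$-norm of each column. The rows (R2) contribute at most $2\sum_{t\ge1}2^{-t/2}$. So Lemma 1 applies with a constant $\kappa$ depending only on $d$ and $s$.

After rounding at a stage $\ell<L$, define for each $J\in\mathcal J_{\ell+1}$

$$\psi_J=\sum_{e\in\mathcal E_\ell}(\epsilon_e-y_e)e^J,\qquad(y_f)_{f\in\mathcal E_J}=-W_J\psi_J.\tag{S.11}$$

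The rows (R1) and (S.6) give $\|\psi_J\|_J\lesssim\omega_\ell$. By Lemma 2,

$$|y_f|\lesssim\frac{\omega_\ell}{2^w\omega_{\ell+1}}=2^{A/d-w}.$$

Fix $w$ so large that this forces $|y_f|\le1$. The next stage is then well defined.

**Step 4: proof of (S.10).** We use induction down the tree. Fix a node of level $p>w$ whose proper ancestors have been split as above, and a box $I$ of order $p$.

For $0\le t\le q_0-p$, let $Z_t$ count the kits with $\chi_I=1$ in the ancestor of level $p+t$, including those that Step 2 prescribes at that level. For $t=0$ this ancestor is the node itself, and $Z_0$ counts all its kits in $I$. Put $Z_{q_0-p+1}=0$.

The kits counted by $Z_{t+1}$ are unripe at level $p+t+1$. By (R2), the numbers of them sent to the two halves differ by at most $4\kappa2^{(t+1)/2}$. Each half thus receives at most $Z_{t+1}/2+3\kappa2^{t/2}$.

A kit made at level $p+t$ is counted only if $A\ell\ge t$. Its box number is then divisible by $2^{\max(\lceil t/A\rceil-1,0)}$. Since $I$ consists of $2^t$ consecutively numbered boxes of order $p+t$, there are at most $2^{t+1-t/A}$ such kits. Hence

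$$2^{-t}Z_t\le2^{-(t+1)}Z_{t+1}+3\kappa2^{-t/2}+2^{1-t/A}.$$

Summing over $t$ gives

$$Z_0\le K_0:=\sum_{t\ge0}\big(3\kappa2^{-t/2}+2^{1-t/A}\big).$$

This constant does not depend on $K$. Fixing $K\ge4dK_0$ proves (S.10).

**Step 5: the variance.** For $e\in\mathcal E_\ell$ with $\ell<L$, put

$$\bar e=\sum_{J\in\mathcal J_{\ell+1}}\bar e^J,\qquad\bar e^J=\sum_{f\in\mathcal E_J}(W_Je^J)_f\,f.$$

Put $\bar e=0$ for $e\in\mathcal E_L$. These measures do not depend on the signs chosen at this node.

By (S.11) and linearity, $\sum_{f\in\mathcal E_{\ell+1}}y_ff=-\sum_{e\in\mathcal E_\ell}(\epsilon_e-y_e)\bar e$. Since $y=0$ on $\mathcal E_0$,

$$\sum_{S^+}\Psi-\sum_{S^-}\Psi=\sum_{\ell=0}^L\ \sum_{e\in\mathcal E_\ell}(\epsilon_e-y_e)\,(e-\bar e)(\Psi).\tag{S.12}$$

First let $\ell<L$. By Lemma 2, the measure $e^J-\bar e^J$ annihilates all polynomials of degree at most $r$. It is a linear combination of dipoles in $J^*$ whose lengths, weighted by the absolute coefficients, sum to

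$$O\Big(\omega_\ell+2^w\cdot\frac{\omega_\ell}{2^w\omega_{\ell+1}}\cdot\omega_{\ell+1}\Big)=O(\omega_\ell).$$

If $P$ is the Taylor polynomial of $\Psi$ of degree $r$ at $x_J$, then $\|\nabla(\Psi-P)\|\lesssim h_{q-\ell}^{s-1}$ on $J^*$. At most $4d$ boxes $J$ contribute to $e-\bar e$, so

$$|(e-\bar e)(\Psi)|\lesssim\omega_\ell h_{q-\ell}^{s-1}=h_q^s\,2^{-(A-s+1)\ell/d}\le h_q^s.$$

Next let $\ell=L$, so that $|(e-\bar e)(\Psi)|\lesssim\omega_L$. If $L=q-w$, then $\omega_L\lesssim h_q^{A+1}\le h_q^s$. Otherwise $q+AL>q_0-A$, and $\omega_L\lesssim h_{q_0}$.

By Lemma 1, the inner sums in (S.12) are martingale differences in $\ell$. Their conditional variances are $\lesssim|\mathcal E_\ell|(h_q^{2s}+h_{q_0}^2)$. Finally, $\sum_\ell|\mathcal E_\ell|\le2^m$, $h_q\asymp(\rho2^m)^{-1/d}$ and $h_{q_0}\asymp(\rho2^M)^{-1/d}$. This proves (S.8), and the construction has not used $\Psi$. ∎

### S4. Proofs of Theorem 3 and Corollary 1

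*Part 1.* Let $\hat\mu_n^0$ be the estimator computed with the step generator $G^0$ of the permuted list. A uniformly chosen point of a shifted design has a uniform first coordinate. Jensen's inequality and (S.1) therefore give

$$E(\hat\mu_n^{\rm Q}-\hat\mu_n^0)^2\lesssim N^{-1}.$$

If a first coordinate has binary digits $a_1a_2\dots$, the step generator returns the entry with index $\sum_{i\le M}a_i2^{i-1}$. Across the design, $(a_1,\dots,a_m)$ takes every value once, and the later digits are those of $\eta$.

If $m\le M$, the indices thus form an aligned block determined by $\eta$. Condition on the data and on $\eta$, and apply Theorem 2. Since $(\rho2^M)^{-2/d}\le N^{-1}$,

$$E\{\hat\mu_n^0-Q_{\hat{\mathbf x}}(\Psi)\}^2\lesssim\rho^{-2s/d}n^{-1-2s/d}+N^{-1}.$$

If $m>M$, all indices occur equally often and this difference is zero. Theorem 1 bounds the remaining term $Q_{\hat{\mathbf x}}(\Psi)-\mu$.

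*Part 2.* The binary expansion of $n$ divides the first $n$ points into aligned blocks of distinct sizes $2^m$, each of which is a shifted design. By part 1 and Minkowski's inequality, summing over these sizes,

$$\{E(\hat\mu_n^{\rm Q}-\mu)^2\}^{1/2}\lesssim\frac1n\sum_m\big(2^mN^{-1/2}+\rho^{-s/d}2^{m(1/2-s/d)}\big)\lesssim N^{-1/2}+\frac{\rho^{-s/d}}n.$$

The last step uses $s>d/2$.

*Corollary 1.* The proofs above use $C_N$ only through the bound $E\Delta(C_N,C)^2\lesssim N^{-1}$, which holds for every copula. They therefore apply to the training measure $(C_N+\lambda)/2$ with target $(C+\lambda)/2$, and to the training measure $\lambda$ with target $\lambda$. Both targets satisfy (B.1) with $\rho=1/2$. The claim follows from $C=2\cdot\frac{C+\lambda}2-\lambda$. ∎

### S5. Proof of Theorem 4

*Part 1.* Take uniform margins. Compare $\lambda$ with the copula of density $1+\theta(1-2u_1)(1-2u_2)$, where $\theta=N^{-1/2}/2$. Both dominate $\lambda/2$, and their means for $\Psi(u)=u_1u_2$ differ by $\theta/36$. The chi-squared divergence between the two laws of the sample is

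$$(1+\theta^2/9)^N-1\le e^{1/36}-1.$$

Their total variation distance is thus below $1/2$, and Le Cam's two-point argument gives a risk $\gtrsim N^{-1}$.

Next take $C=\lambda$. Divide the cube into $\lceil(2n)^{1/d}\rceil^d$ equal cubes. In each, place a smooth bump of height $\asymp n^{-s/d}$ and integral $\asymp n^{-1-s/d}$, scaled so that every signed sum of the bumps lies in $\mathcal H^s$. Give the bumps independent fair signs.

After $n$ evaluations, at least $n$ signs are unobserved, and they remain independent and fair. The conditional variance of $\mu$ is then $\gtrsim n\cdot n^{-2-2s/d}$, which bounds the Bayes risk from below. The larger of the two lower bounds is at least half their sum.

*Part 2.* Let $C$ be the law of $(U,\,U+\frac13\bmod1,\,U,\dots,U)$, with $U$ uniform. Its support consists of two disjoint closed segments, of masses $2/3$ and $1/3$. Choose a smooth $\chi:[0,1]^d\to[0,1]$ equal to 1 on the first segment and 0 on the second. Then $C(\chi)=2/3$ and $C(\chi(1-\chi))=0$.

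For $t\in[0,1]$ we have $\operatorname{dist}(t,\mathbb Z)\le2t(1-t)$. Hence, for any points $u_1,\dots,u_n$ with $n=2^m$,

$$\frac13=\operatorname{dist}\Big(\frac{2n}3,\mathbb Z\Big)\le\Big|\sum_i\chi(u_i)-\frac{2n}3\Big|+2\sum_i\chi(u_i)\{1-\chi(u_i)\}.$$

One of $\chi$ and $\chi(1-\chi)$ therefore has error at least $1/(9n)$. Rescale both into $\mathcal H^s$.

*Part 3.* Divide $[0,1]^k$ into $n^k$ cells of side $1/n$. In either design, each point is uniformly distributed. Given the cells that contain them, the points are independent and uniform in those cells.

Let $T=\hat G_N\circ\Phi^{-1}$, and let $\bar T$ be its cellwise mean. Conditioning on the generator and the cells gives

$$\sum_{j=1}^d\operatorname{var}\{\hat\mu_n^{\rm Q}(\Psi_j)\}\ge\frac1nE\|T(v)-\bar T(v)\|^2,$$

where $v$ is uniform and independent of $T$.

The range $Y$ of $\bar T$ has at most $n^k$ points. Comparing volumes shows that $\int\operatorname{dist}(u,Y)\,d\lambda(u)\ge c\,n^{-k/d}$ for some $c=c(d)>0$. Since $\operatorname{dist}(\cdot,Y)$ is 1-Lipschitz, the assumed Wasserstein convergence gives

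$$E\|T(v)-\bar T(v)\|\ge c\,n^{-k/d}-o(1)\qquad(N\to\infty).$$

Jensen's inequality completes the proof. ∎
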